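# Every ghost doubles the trouble: Exact horizons for predicting new variants under the structured coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot sequencing study in several populations can be used to forecast how many new variants, shared or private, a larger follow-up will reveal. Distribution-free guarantees cover follow-ups only logarithmically larger than the pilot. We show that, in a standard genealogical model, linkage between variants extends this range to a power of the pilot size, and we find the power.

We use the neutral structured coalescent with recombination, with phased error-free genomes, known mutation and recombination rates, and population sizes of the order of the follow-up size $M$. There are $P\ge2$ sampled populations and $g\ge0$ unsampled ("ghost") populations. Their sizes and migration rates are unknown measurable functions of time, subject to fixed bounds.

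Let $r=3\cdot2^g$. We prove that $N=o(M)$ pilot genomes per population suffice to predict the whole joint spectrum of new variants consistently if $M=o(N^{r/(r-1)})$. When the bounds are wide enough, this condition is also necessary for uniform consistency, even for the total or the shared count alone. The horizon is then $N^{3/2}$ without ghosts, $N^{6/5}$ with one and $N^{12/11}$ with two, whatever the value of $P$.

## 1 Introduction

Large sequencing projects recruit from several populations, and their planners would like to know in advance how many variants they will find. Shen, Masoero, Schraiber and Broderick (2024) study this task for two populations. From a pilot, they predict the total number of new variants, the number of new shared variants, and more generally the number with any given count in each population. Like earlier single-population methods (Gravel, 2014; Zou et al., 2016; Masoero et al., 2022), theirs treats variants as independent. They leave open what further populations cost statistically, and whether a model closer to the biology could predict better. Both issues come down to one question: how large a follow-up can a pilot predict?

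Without a model, the answer is known. The extrapolation factor can be logarithmic in the amount of pilot data and no larger (Orlitsky et al., 2016). This factor is attainable for the total count in any number of populations (Raghunathan et al., 2017). It is also attainable when each sample is a set of bounded size with arbitrary internal dependence (Eriksson, 2026). Allele frequencies alone also say little about population history (Myers et al., 2008; Terhorst and Song, 2015).

Geneticists, however, infer recent history from long shared haplotypes (Palamara et al., 2012; Harris and Nielsen, 2013). Coalescence rates of trios have been used to fit migration (Pope et al., 2023), and ghost populations are known to distort estimates of migration and size (Beerli, 2004). The closest theory concerns recovery of the history from pairwise coalescence times. Kim et al. (2015) give tight bounds for one population, and Kim et al. (2018) give lower bounds exponential in the number of subpopulations. These results do not say how far whole pilot genomes allow variant counts to be extrapolated.

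In this work, we answer that question for populations that exchange migrants. We set up the prediction task (Section 2) and a nonparametric class of coalescent histories (Section 3). If variants were independent, this class would permit no polynomial extrapolation (Section 4). Our main theorem gives the exact horizon for linked variants when the class is wide enough (Section 5). The horizon is governed by how many genomes must be compared at once. Three are needed when all populations are sampled, and each ghost doubles the number. We construct a predictor that reaches the horizon (Section 6) and show that none can pass it (Section 7).

## 2 Problem setup

The pilot has $N$ haploid genomes from each of $P\ge2$ populations. The follow-up has $\lfloor x_pM\rfloor$ further genomes from population $p$, for fixed $x_1,\dots,x_P>0$. Throughout, $M\to\infty$ and $N=o(M)$.

The pilot data consist of the sites at which the pilot genomes differ, together with the genomes that carry the mutation at each site. A variant is *new* if it is carried by some follow-up genome and by no pilot genome.

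For $\mathbf k\in\mathbb Z_{\ge0}^P\setminus\{\mathbf 0\}$, let $U^{(\mathbf k)}$ count the new variants with exactly $k_p$ follow-up carriers in each population $p$. These are the $\mathbf k$-tons of Shen et al. (2024), and we call the array $(U^{(\mathbf k)})$ the *spectrum*. The *total* count is $\sum_{\mathbf k}U^{(\mathbf k)}$. The *shared* count is the same sum restricted to $k_1,k_2\ge1$.

A predictor is *consistent* over a class of models if its error divided by $M$ tends to zero in probability, uniformly over the class. For the spectrum, we measure error in $\ell^1$. The total count will be of order $M$, so this is a relative error. A consistent predictor of the spectrum gives consistent predictors of both counts.

## 3 A coalescent framework for several populations

We use the ancestral recombination graph (Griffiths and Marjoram, 1997) with population structure (Notohara, 1990). There are $D=P+g$ *demes*, of which the first $P$ are sampled. A genome has a fixed number $L$ of independent chromosomes, each a copy of $[0,1]$. Time runs upward into the past, and each sampled chromosome starts one lineage.

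* Each lineage *splits* at rate $\rho\ge0$ into two lineages in the same deme. Sites to the left of a uniform breakpoint follow one lineage, and the remaining sites follow the other.
* For $t<\tau$, each lineage migrates from deme $p$ to deme $q$ at rate $Q_{pq}(t)$. Each pair in deme $p$ *merges* at rate $\gamma_p(t)/M$.
* For $t\ge\tau$, there is one ancestral deme, in which each pair merges at rate $\gamma_*(t)/M$.
* Mutations fall on each lineage at rate $\theta>0$, at uniform sites. A mutation is carried by the genomes whose ancestry at that site passes through it.

The rates $\theta$ and $\rho$ are fixed and known. The *history* $h=(\tau,Q,\gamma,\gamma_*)$ is unknown. For $a\ge1$, let $\mathcal H_a$ consist of all histories with measurable rates satisfying

$$
a^{-1}\le\tau\le a,\qquad 0\le Q_{pq}(t)\le a\quad(p\ne q),\qquad a^{-1}(1+t)^{1/a}\le\gamma_p(t),\,\gamma_*(t)\le ae^{\theta t/2}.
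$$

The effective size of deme $p$ is $M/\gamma_p(t)$. Thus many follow-up genomes share recent ancestors at a given site, while few pilot genomes do. The bounds allow asymmetric migration and abrupt changes in size. They require the ancestral population to have grown, for example polynomially or exponentially at rate at most $\theta/2$.

We first describe the spectrum when $h$ is known. Vectors are rows, $\circ$ is the coordinatewise product, and $[v]$ is the sum of the coordinates of $v$. We pad $x$ with zeros for the ghosts and give $Q$ zero row sums. The usual deterministic approximation to lineage counts (see Jewett and Rosenberg, 2014) is

$$
\dot y=yQ-\tfrac12\gamma\circ y\circ y,\qquad y(0)=x. \tag{1}
$$

Set $n_h(t;x)=[y(t)]$ for $t\le\tau$, continue it by $\dot n=-\gamma_*n^2/2$, and let $V_h(x)=\int_0^\infty n_h(t;x)\,dt$.

**Proposition 1.** *The identity*

$$
\sum_{\mathbf k}\lambda_{\mathbf k}(h)\Big(1-\prod_ps_p^{k_p}\Big)=V_h\big((\mathbf 1-s)\circ x\big),\qquad s\in[0,1]^P,
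$$

*defines a nonnegative summable array $\lambda(h)$. Uniformly over $\mathcal H_a$,*

$$
\sum_{\mathbf k}\Big|\frac{U^{(\mathbf k)}}{\theta LM}-\lambda_{\mathbf k}(h)\Big|\to0\quad\text{in probability}.
$$

See Appendix B for the proof. In particular, the normalized total count tends to $V_h(x)$. The normalized shared count tends to

$$
V_h(x_1e_1)+V_h(x_2e_2)-V_h(x_1e_1+x_2e_2). \tag{2}
$$

## 4 Independent variants give no polynomial horizon

In the Poisson process model of Shen et al. (2024), the numbers of variants with different sets of carriers are independent Poisson variables. To isolate the role of linkage, we define the *unlinked model* to have this property, with the same means as the model of Section 3.

**Proposition 2.** *Let $a$ be sufficiently large, and suppose $M\ge N^{1+\delta}$ for some $\delta>0$. In the unlinked model, neither the total nor the shared count has a predictor that is consistent over $\mathcal H_a$.*

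The proof, in Appendix C, matches moments in the spirit of Myers et al. (2008) and Orlitsky et al. (2016). Any polynomial gain must therefore come from the dependence between variants.

## 5 The horizon with linkage

**Theorem 1.** *Take the model of Section 3, with $P\ge2$, $g\ge0$ and $N=o(M)$. Let $r=3\cdot2^g$.*

1. *For every $a$, if $M=o(N^{r/(r-1)})$, the spectrum has a predictor that is consistent over $\mathcal H_a$.*
2. *There is a constant $a_0=a_0(P,g,x,\theta)$ with the following property. If $a\ge a_0$ and $M\ne o(N^{r/(r-1)})$, neither the total nor the shared count has a predictor that is consistent over $\mathcal H_a$. This remains true if the predictor is also given $\tau$, $\gamma_*$ and the pilot's dated ancestral graphs, without the demes of the ancestral lineages.*

The condition in part 1 can be written as $M(N/M)^r\to\infty$. At a given site, the populations contain on the order of $M$ families with a recent common ancestor. A typical family contains $r$ pilot genomes with probability of order $(N/M)^r$. So prediction becomes possible exactly when the pilot sees many families $r$ times.

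To explain the value of $r$, we need one definition. A *pattern* is a connected, dated ancestral graph that has no cycles when edge directions are ignored. Its genomes carry population labels, and its lineages carry no deme labels. A pattern with $k$ genomes has $k-1$ mergers. A pattern without splits is a *tree*.

For each assignment of demes to the vertices of a pattern $G$, multiply the migration probabilities along its edges and the values of $\gamma$ (or $\gamma_*$) at its mergers. The *weight* $w_h(G)$ is the sum of these products. We will see that the pilot reveals the weights of trees with $k$ genomes when $M(N/M)^k\to\infty$, and that $k=r$ is the first size at which weights determine $V_h$.

## 6 Prediction

### 6.1 Learning weights from shared haplotypes

Take a tuple $I$ of $k\ge2$ distinct pilot genomes from populations $p_1,\dots,p_k$. For each nonempty proper subset $S$ of the $k$ positions, let $\xi_S$ count the mutations on the first chromosome whose carriers within $I$ are exactly $S$. Given rational numbers $\alpha_S\in(0,1/4)$, set

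$$
K_I=\prod_S\alpha_S^{\xi_S}.
$$

This score is negligible unless the $k$ chromosomes are nearly identical. For the index $\iota=(k,p_1,\dots,p_k,\alpha)$, let $\widehat F(\iota)$ be $M^{k-1}$ times the average of $K_I$ over all such tuples. Define

$$
F_h(\iota)=\int w_h(T)\exp\Big(-\sum_S\{\rho+\theta(1-\alpha_S)\}\,\ell_S(T)\Big)\,dT. \tag{3}
$$

The integral sums over tree topologies and integrates over merger times. The quantity $\ell_S(T)$ is the length of the branch ancestral to exactly $S$, or zero if there is none.

**Proposition 3.** *If $M(N/M)^k\to\infty$, then $\sup_{h\in\mathcal H_a}\mathbb E_h\{\widehat F(\iota)-F_h(\iota)\}^2\to0$.*

See Appendix D for the proof. No genealogy has to be reconstructed, and recombination enters the limit only through the constant $\rho$.

### 6.2 From weights to variant counts

**Proposition 4.** *Suppose $h,h'\in\mathcal H_a$ give the same weight to almost every tree with at most $3\cdot2^g$ genomes. Then $V_h=V_{h'}$ at every nonnegative vector supported on the sampled demes.*

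See Appendix E for the proof, which adapts the dimension counting used to compare weighted tree automata (Seidl, 1990). The idea is that each tree gives a vector describing where its root lineage lives. Single genomes span $P$ of the $D$ possible directions. Each doubling of the tree size adds a direction, unless no larger tree ever will. Trees of size $2^g$ therefore reach all relevant directions. A merger involves three lineages, two below it and one above, and one such tree is needed to probe each.

**Proof of Theorem 1, part 1.** Enumerate the indices with $k\le r$ as $\iota_1,\iota_2,\dots$, and set

$$
\Delta(F,F')=\sum_j2^{-j}\min\{1,|F(\iota_j)-F'(\iota_j)|\}.
$$

Appendices A and B give a compact metrizable topology on $\mathcal H_a$ in which $F_h$ and $\lambda(h)\in\ell^1$ are continuous. From a fixed dense sequence, let $\hat h$ be the first history that minimizes $\Delta(\widehat F,F_h)$ to within $1/M$. Our prediction is $\theta LM\lambda(\hat h)$.

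By Proposition 3, $\Delta(F_{\hat h},F_h)\to0$ in probability, uniformly in $h$. Equation (3) is a Laplace transform on an open set of arguments, and the lengths $(\ell_S)$ determine $T$. Thus $F_h=F_{h'}$ implies the hypothesis of Proposition 4, and hence $\lambda(h)=\lambda(h')$. By compactness, $\lambda(h)$ is a uniformly continuous function of $F_h$. Proposition 1 completes the proof. ∎

If migration is known to be absent, pair weights already determine all the relevant rates, and the same proof works with $r=2$. The need for triples comes from gene flow.

## 7 No predictor passes the horizon

We first show that the number $3\cdot2^g$ cannot be reduced. Recombination supplies information that trees alone do not, so we must match all patterns.

**Proposition 5.** *For sufficiently large $a$, there are $h,h'\in\mathcal H_a$ with the same $\tau$ and $\gamma_*$ that give the same weight to every pattern on $[0,\tau]$ with fewer than $3\cdot2^g$ genomes, but give different values to both $V_h(x)$ and (2).*

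See Appendix F for the construction. We move lineages through the ghosts so that fewer than $2^g$ genomes cannot distinguish two particular demes. We then alter those demes in a way that matters at a vertex only if all three incident lineages distinguish them.

**Proposition 6.** *Let $r\ge2$. Suppose $h,h'\in\mathcal H_a$ have the same $\tau$ and $\gamma_*$, and give the same weight to every pattern on $[0,\tau]$ with fewer than $r$ genomes. If $M(N/M)^r$ is bounded, every test of $h$ against $h'$ has error probabilities whose sum is bounded away from zero for large $M$. The test may use the pilot's mutations and its ancestral graphs without deme labels.*

See Appendix G for the proof. The components of an ancestral graph are dependent, because their failure to merge is informative about where they were. We compare the graphs under both histories with a single Poisson process of components.

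**Proof of Theorem 1, part 2.** Pass to a subsequence on which $M(N/M)^r$ is bounded, and take the histories of Proposition 5. By Proposition 1, a consistent predictor of either count, divided by $M$, has different limits under $h$ and $h'$. Thresholding it contradicts Proposition 6. ∎

## 8 Discussion

In our model, linkage makes polynomial extrapolation possible. Once two populations are sampled, sampling more of them leaves the exponent unchanged. Omitting a population that exchanges migrants with them lowers it. In the worst case, then, a population is worth including in the pilot even if it will contribute little to the follow-up.

Our results have limits. The model assumes neutrality, exact phasing, no sequencing error, and known uniform rates of mutation and recombination. It does not describe somatic variants in cancer. We determine when consistency is possible, but we give neither a convergence rate nor an efficient algorithm. Finally, the lower bound with ghosts uses finely tuned migration, and narrower classes of histories may have longer horizons.

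## References

Beerli, P. (2004). Effect of unsampled populations on the estimation of population sizes and migration rates between sampled populations. *Molecular Ecology* 13.

Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

Gravel, S. (2014). Predicting discovery rates of genomic features. *Genetics* 197.

Griffiths, R. C. and Marjoram, P. (1997). An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*. Springer.

Harris, K. and Nielsen, R. (2013). Inferring demographic history from a spectrum of shared haplotype lengths. *PLoS Genetics* 9.

Jewett, E. M. and Rosenberg, N. A. (2014). Theory and applications of a deterministic approximation to the coalescent model. *Theoretical Population Biology* 93.

Kim, J., Mossel, E., Rácz, M. Z. and Ross, N. (2015). Can one hear the shape of a population history? *Theoretical Population Biology* 100.

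Kim, Y., Koehler, F., Moitra, A., Mossel, E. and Ramnarayan, G. (2018). How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177.

Masoero, L., Camerlenghi, F., Favaro, S. and Broderick, T. (2022). More for less: predicting and maximizing genomic variant discovery via Bayesian nonparametrics. *Biometrika* 109.

Myers, S., Fefferman, C. and Patterson, N. (2008). Can one learn history from the allelic spectrum? *Theoretical Population Biology* 73.

Notohara, M. (1990). The coalescent and the genealogical process in geographically structured population. *Journal of Mathematical Biology* 29.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Palamara, P. F., Lencz, T., Darvasi, A. and Pe'er, I. (2012). Length distributions of identity by descent reveal fine-scale demographic history. *American Journal of Human Genetics* 91.

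Pope, N. S. et al. (2023). The expansion of agriculture has shaped the recent evolutionary history of a specialized squash pollinator. *PNAS* 120.

Raghunathan, A., Valiant, G. and Zou, J. (2017). Estimating the unseen from multiple populations. *ICML*. arXiv:1707.03854.

Seidl, H. (1990). Deciding equivalence of finite tree automata. *SIAM Journal on Computing* 19.

Shen, Y., Masoero, L., Schraiber, J. G. and Broderick, T. (2024). Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154.

Terhorst, J. and Song, Y. S. (2015). Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. *PNAS* 112.

Zou, J. et al. (2016). Quantifying unobserved protein-coding variants in human populations provides a roadmap for large-scale sequencing projects. *Nature Communications* 7.

## Appendix A. Preliminaries

Constants $C$ may depend on fixed parameters, but not on $M$, $N$ or $h\in\mathcal H_a$.

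**Removing migration.** Let $\dot A=AQ$ with $A(0)=I$. The matrix $A(t)$ is stochastic and has a uniformly bounded inverse on $[0,a]$. Define

$$
B_t(v,v')=\begin{cases}\big(\gamma(t)\circ vA(t)\circ v'A(t)\big)A(t)^{-1},&t<\tau,\\ \gamma_*(t)[v][v']\,e_1,&t\ge\tau.\end{cases}
$$

Assign $e_p$ to a genome from population $p$. To a merger at time $t$ of subtrees with vectors $v,v'$, assign $B_t(v,v')$. If $v_h(T)$ is the resulting root vector, then $w_h(T)=[v_h(T)]$. The substitution $z=yA^{-1}$ likewise gives

$$
\dot z=-\tfrac12B_t(z,z),\qquad z(0)=x,\qquad n_h(t;x)=[z(t)]. \tag{4}
$$

**Compactness.** Regard $Q$ and $\gamma$ as defined on $[0,a]$, and $\gamma_*$ as defined on $[0,\infty)$. Say that histories converge when $\tau$ converges and the rates converge weak-$*$ on bounded intervals. Then $\mathcal H_a$ is compact and metrizable.

Along a convergent sequence, $A$ and $A^{-1}$ converge uniformly, by the Arzelà–Ascoli theorem and uniqueness for the limiting equation. So $B$ converges weak-$*$, and the same argument shows that the solutions of (4) converge locally uniformly. For $t\ge2a$,

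$$
n_h(t;x)\le 2\Big/\int_\tau^t\gamma_*\le Ct^{-1-1/a}.
$$

Hence $V_h(x)$ is jointly continuous in $(h,x)$.

A tree weight is a sum of products of entries of $B$ at distinct time variables $t_i$, so it also converges weak-$*$. The length of a tree is at least $\sum_it_i$. The integrand in (3) is therefore at most $\prod_iae^{-\theta t_i/4}$, and $F_h(\iota)$ is continuous in $h$.

**The ancestral deme.** Put $u=\int_\tau^t\gamma_*$ and write $dt=\omega(u)\,du$. Then

$$
V_h(x)=\int_0^\tau n_h(t;x)\,dt+\int_0^\infty\frac{n_h(\tau;x)}{1+n_h(\tau;x)u/2}\,\omega(u)\,du. \tag{5}
$$

The choice $\omega_0(u)=(1+u)^{-1/2}$ makes $\gamma_*$ linear in $t$. For large $a$, the class $\mathcal H_a$ permits every $\omega_0+\psi$ with $\psi$ supported on $[0,1]$ and $|\psi|\le1/2$.

The difference of two solutions of (1) solves a linear system with nonnegative off-diagonal coefficients. Thus $n_h(\tau;x)$ is strictly increasing in each coordinate of $x$.

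## Appendix B. Proof of Proposition 1

By compactness, it suffices to consider sequences $h_M\to h$ and to show that $\lambda$ is continuous.

**Segregating sites.** Take any sample whose sizes, divided by $M$, tend to $x'\ge0$. At one site, let $Y(t)$ be the vector of lineage counts divided by $M$. Before $\tau$, its drift is $YQ-\frac12\gamma\circ Y\circ(Y-M^{-1}\mathbf 1)$, and the scalar analogue holds afterwards. Its martingale part has variance $O(1/M)$ on bounded intervals. By Gronwall's inequality and Appendix A, $[Y(t)]\to n_h(t;x')$ in $L^1$, locally uniformly in $t$.

After $\tau$, let $m(t)$ be the expected number of lineages minus one. Jensen's inequality gives $\dot m\le-\gamma_*m^2/(2M)$, so $m(t)\le CMt^{-1-1/a}$ for $t\ge2a$. Two facts follow. The tree length divided by $M$ tends to $V_h(x')$ in $L^1$, and the expected tree height is $o(M)$.

Given the graphs, the number of segregating sites is Poisson, with mean $\theta$ times the tree length integrated over the genome. This number divided by $\theta LM$ therefore tends to $V_h(x')$ in $L^1$.

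**The spectrum.** Taking $x'=0$ shows that $o(M)$ sites segregate in the pilot, in expectation. By the height bound, any one genome carries $o(M)$ variants that segregate in the combined sample. Hence, for any part of the follow-up, the number of new variants it carries differs from its number of segregating sites by $o(M)$ in $L^1$.

Delete each follow-up genome of population $p$ independently with probability $s_p$. Apply the preceding conclusion to the survivors, and average over the deletions. This gives

$$
\sum_{\mathbf k}\frac{U^{(\mathbf k)}}{\theta LM}\Big(1-\prod_ps_p^{k_p}\Big)\to V_h\big((\mathbf 1-s)\circ x\big)\quad\text{in }L^1.
$$

Every subsequence has a further subsequence along which convergence is almost sure for all rational $s$. The case $s=\mathbf 0$ gives convergence of the total mass. The limit is continuous and vanishes at $s=\mathbf 1$, which gives tightness. The continuity theorem for generating functions now yields the array $\lambda(h)$ and convergence to it in $\ell^1$.

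The same theorem, applied to the deterministic arrays $\lambda(h_M)$, shows that $\lambda$ is continuous. ∎

## Appendix C. Proof of Proposition 2

Fix a history before $\tau$ and an integer $d>1/\delta$. By (5), the limit of either count depends on $\omega$ through integration against a rational function of $u$. That function has a pole, by the strict monotonicity in Appendix A, so it is not a polynomial.

We can therefore choose $\psi$ on $[0,1]$, with $|\psi|\le1/2$, that is orthogonal to all polynomials of degree below $d$ but not to this function. The histories with $\omega_0$ and $\omega_0+\psi$ have different limits. The counts in the unlinked model converge to these limits too, since they are Poisson with the same means.

Start Kingman's coalescent from the pilot's ancestral partition at time $\tau$. Let $\phi_S(v)$ be the probability that $S$ is a block at time $v$. The mean numbers of variants with pilot carrier set $S$ differ between the two histories by

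$$
\theta L\int_0^1\psi(u)\phi_S(u/M)\,du.
$$

Consider a sum of a bounded function over $j$-tuples of distinct blocks. The coalescent generator maps it to sums of the same kind over $j$-tuples and $(j+1)$-tuples, and multiplies the bound by a constant depending only on $j$. Applying this $d$ times to an arbitrary choice of signs on blocks gives $\sum_S|\phi_S^{(d)}(v)|\le CN^{d+1}$.

By Taylor's theorem, the absolute differences of the means sum to at most $CN^{d+1}/M^d\to0$. This sum bounds the total variation distance between the two pilot laws. So no predictor is consistent under both histories. ∎

## Appendix D. Proof of Proposition 3

**Lemma 1.** *Take $b\in\{1,2\}$ disjoint tuples $I_1,\dots,I_b$ with index $\iota$, and put $j=b(k-1)$. Uniformly over $\mathcal H_a$,*

$$
M^j\,\mathbb E\prod_{i=1}^bK_{I_i}-F_h(\iota)^b\to0.
$$

*Proof.* Let $\Lambda(u)$ be the length of the union of the tuples' trees at site $u$, and let $Z=\int_0^1\Lambda(u)\,du$. Given the graph, the expected product of scores is at most $e^{-3\theta Z/4}$.

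*Long genealogies.* Let $t_1,\dots,t_j$ be the first $j$ merger times in the genealogy of the $bk$ genomes at $u$. Then $\Lambda(u)\ge\sum_it_i$, and these times have joint density at most $\prod_iCe^{\theta t_i/2}/M$. By Jensen's inequality,

$$
\mathbb Ee^{-2\theta Z/3}\le\int_0^1\mathbb Ee^{-2\theta\Lambda(u)/3}\,du\le CM^{-j}. \tag{6}
$$

The event $Z>R$ thus contributes at most $Ce^{-\theta R/12}M^{-j}$.

*Extra mergers.* Up to a fixed time $t$, embed the lineages in independent Yule trees of rate $\rho$, with $Y$ particles in total at time $t$. Given these trees, the number of mergers is dominated by a Poisson variable with mean $C_tY^2/M$. Since $Y$ has all moments,

$$
\mathbb E[Y;\text{ at least }i\text{ mergers by time }t]\le C_{t,i}M^{-i}. \tag{7}
$$

*The main term.* Let $\mathcal E$ be the event that the first $j$ mergers reduce each tuple to one lineage, and that no lineage splits before its tuple has been so reduced. On $\mathcal E$, the tuples have disjoint trees $T_i$ that do not depend on the site. By (7), their density on $\{Z\le R\}$ is

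$$
M^{-j}\Big\{\prod_iw_h(T_i)e^{-\rho\sum_S\ell_S(T_i)}+O_R(M^{-1})\Big\}.
$$

Given these trees, the mutation counts are independent Poisson variables with means $\theta\ell_S(T_i)$. Letting $M\to\infty$ and then $R\to\infty$ gives the term $F_h(\iota)^b$.

*Recombination.* It remains to show that $\mathbb P(Z\le R,\mathcal E^c)=o(M^{-j})$. Fix $t>R$. By (7), we may assume that at most $j$ mergers occur by time $t$.

If $Z\le R$, then at some site $u$ each tuple has found its common ancestor by time $R$. This uses all $j$ mergers. The graph up to time $t$ therefore has $b$ components and no cycles.

If $\mathcal E$ fails, one of the trees at $u$ contains a split, with some breakpoint $v$. The edge that $u$ follows above this split lies on the unique path between two genomes of the tuple. Sites on the other side of $v$ cannot use that edge, so at those sites the two genomes have no common ancestor by time $t$. Hence $R\ge Z\ge t\min(v,1-v)$.

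Breakpoints are uniform and independent of the rest of the graph. By (7) at time $R$, the probability of $j$ mergers and such a breakpoint is at most $C_RM^{-j}/t$. Letting $M\to\infty$ and then $t\to\infty$ finishes the proof. ∎

Now take tuples $I,I'$ with $i\ge1$ genomes in common. Every site that segregates in their union segregates in one of them. Applying (6) to the union gives $\mathbb EK_IK_{I'}\le CM^{-(2k-i-1)}$.

The fraction of pairs of tuples with this overlap is $O(N^{-i})$. Overlapping pairs therefore contribute at most

$$
C\sum_{i=1}^k\frac1{M(N/M)^i}\to0
$$

to $\mathbb E\widehat F(\iota)^2$. Lemma 1 handles the mean and the disjoint pairs, which proves Proposition 3. ∎

## Appendix E. Proof of Proposition 4

For $t<\tau$, the form $[B_t(\cdot,\cdot)]$ has matrix $A\operatorname{diag}(\gamma)A^\top$, which is positive definite. The $P\times P$ matrix of pair weights thus has rank $P\ge2$ before $\tau$ and rank one afterwards. It follows that $h$ and $h'$ have the same $\tau$, and the same $\gamma_*$ almost everywhere after $\tau$. It remains to show that $n_h=n_{h'}$ on $[0,\tau]$.

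We work in $\mathbb R^D\oplus\mathbb R^D$, with the product $\mathbf B_t=B_t\oplus B_t'$ and the functional $\chi(v,v')=[v]-[v']$. The bilinear form $\Omega_t=\chi(\mathbf B_t(\cdot,\cdot))$ is nondegenerate for $t<\tau$.

Let $W_k(t)$ be the smallest subspace that contains $(v_h(T),v_{h'}(T))$ for almost every tree $T$ with at most $k$ genomes and all mergers before $t$. Single genomes count as trees, so $\dim W_1=P$. The spaces increase in $k$ and $t$. Each is left-continuous in $t$ and has finitely many jumps. Fubini's theorem and bilinearity give, for almost every $t<\tau$,

$$
\mathbf B_t(W_i(t),W_j(t))\subseteq W_{i+j}(t), \tag{8}
$$

$$
\Omega_t(W_i(t),W_j(t))=0\qquad\text{if }i+j\le3\cdot2^g. \tag{9}
$$

Let $t_k=\sup\{t\le\tau:W_k=W_{2k}\text{ on }[0,t]\}$. By (8) and induction on tree size, $W_j=W_k$ on $[0,t_k]$ for every $j\ge k$. In particular, $t_k\le t_{2k}$.

Put $J=2^g$, and suppose that $t_J<\tau$. For $k=1,2,4,\dots,J$, the definition of $t_k$ then gives the strict inclusion $W_k(t_k+)\subsetneq W_{2k}(t_k+)$ of right limits. Since the times $t_k$ are nondecreasing along this sequence, we obtain

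$$
\dim W_J(t_J+)\ge P+g=D,\qquad\dim W_{2J}(t_J+)\ge D+1.
$$

By (9), these two spaces are orthogonal under $\Omega_t$ for almost every $t$ just after $t_J$. Nondegeneracy forces their dimensions to sum to at most $2D$, a contradiction.

Thus $W_J=W_{2J}$ on $[0,\tau]$, and (8) shows that $W_J(t)$ is closed under $\mathbf B_t$ for almost every $t$. The pair of solutions of (4) starts at $(x,x)\in W_1$. By uniqueness on each interval where $W_J$ is constant, it stays in $W_J(t)$. The hypothesis makes $\chi$ vanish on that space, so $n_h=n_{h'}$. ∎

## Appendix F. Proof of Proposition 5

Cutting an edge divides a pattern in two. Summing over the demes on one side gives a vector indexed by the deme at the cut, which we call a *message*. Its *size* is the number of genomes on that side.

Upward messages are multiplied by the migration transition matrices, and downward messages by their transposes. A message of size zero is $\mathbf 1$. When $\gamma\equiv1$, the message leaving any vertex is the coordinatewise product of the two entering it.

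We build $h$ with $\gamma\equiv1$ and rescale at the end. Populations not mentioned below stay isolated until $\tau$. Patterns involving them have equal weights under both histories.

### F.1 Hiding the difference between two demes

Suppose first that $g\ge1$. Number population 1 and the ghosts as $0,1,\dots,g$. Let $\mathcal F_l$ be the algebra of vectors that are constant on $\{l,\dots,g\}$. For $l\ge1$, let $H_l$ be a unit vector in $\mathcal F_l$ orthogonal to $\mathcal F_{l-1}$. It has sum zero and is supported on $\{l-1,\dots,g\}$.

The history $h$ runs through the following stages.

* **Stage 0.** Lineages move from deme 0 to each ghost at rate $1/g$, for time $\log(g+1)$. A lineage that starts in deme 0 is then uniformly distributed.
* **Stage $j$, for $1\le j\le g-1$.** For one unit of time, take $Q=\eta(\Pi-I)+\dot\varphi S_j$. Here $\Pi$ is the averaging matrix, and $S_j$ generates the rotation of $H_j$ towards $H_{j+1}$. The smooth angle $\varphi$ vanishes at both ends and is small and positive in between. For large $\eta$, the off-diagonal rates are nonnegative.
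* **Last stage.** For one unit of time, the *special* demes $g-1$ and $g$ exchange lineages at rate $\eta/2$ in each direction. This stage ends at $\tau$.

Let $u_l(t)=H_l$, except that $u_j$ and $u_{j+1}$ are rotated by $\varphi(t)$ during stage $j$. Set $E_l(t)=\operatorname{span}(\mathbf 1,u_1,\dots,u_l)$. Then $E_l=\mathcal F_l$ except during stage $l\ge1$. In that stage, every vector in $E_{l-1}=\mathcal F_{l-1}$ is constant on the support of $u_l$. At all times, therefore,

$$
E_{l-1}\circ E_l\subseteq E_l\qquad(l\ge1). \tag{10}
$$

**Lemma 2.** *Under $h$, a message of size less than $2^{l+1}$ lies in $E_l(t)$. This holds at all times if $l\ge1$, and after stage 0 if $l=0$.*

*Proof.* After stage 0, migration carries the spaces $E_l(t)$ into one another in both time directions. In stage 0 this is true for $l\ge1$, by symmetry among the ghosts.

An upward message of size one involves no merger, so it is constant when it leaves stage 0. Later products and migration preserve constants. This proves the case $l=0$.

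For $l\ge1$, induct on the number of vertices behind the message. At a vertex in stage 0, use that $E_l$ is an algebra. At a later vertex, one incoming message has size less than $2^l$, and (10) applies. ∎

In particular, during the last stage, **every message of size less than $J=2^g$ has equal entries in the two special demes**.

We next show that size $J$ does separate them. Solve (1) from $sx$, and let $y^{(i)}$ be the coefficient of $s^i$ on demes $0,\dots,g$. Iterating (1) expresses $y^{(i)}$ as an integral of messages of size $i$. Put $c_l=\langle y^{(2^l)},u_l\rangle$.

At the end of stage 0, the vector $-2y^{(2)}/x_1^2\in\mathcal F_1$ has entry $g/(g+1)^2$ in deme 0. Its entries sum to

$$
\int_0^{\log(g+1)}\Big\{e^{-2t}+\frac{(1-e^{-t})^2}{g}\Big\}dt.
$$

This is a rational number plus $\log(g+1)/g$, so it is irrational. The vector is therefore not constant, and $c_1\ne0$.

Before stage $j$, the space $E_j$ is an algebra, so $c_{j+1}=0$. During stage $j$, Lemma 2 and (10) give

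$$
\dot c_j=-\eta c_j,\qquad\dot c_{j+1}=-\eta c_{j+1}-\tfrac12c_j^2\,\langle u_j\circ u_j,u_{j+1}\rangle.
$$

The inner product is one third of the derivative of $\sum_pu_{j,p}^3$ with respect to $\varphi$. This trigonometric polynomial changes sign under $\varphi\mapsto\varphi+\pi$. It is nonzero at $\varphi=0$, because $H_j$ takes its two nonzero values on sets of unequal size. Its derivative therefore has a fixed nonzero sign for small $\varphi>0$. So $c_j\ne0$ implies $c_{j+1}\ne0$ at the end of the stage.

By induction, when the last stage begins, the two special coordinates of $y$ differ by

$$
d=cs^J+O(s^{J+1}),\qquad c\ne0. \tag{11}
$$

For $g=0$, let populations 1 and 2 be the special demes. Use only the last stage, preceded by a period of one-way migration if $x_1=x_2$. Then (11) holds with $J=1$, and messages of size zero have equal entries.

### F.2 Changing the last stage

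The history $h'$ differs from $h$ only in the special demes during the last stage. Choose a smooth function $q(t)$ that equals $1/2$ at both ends of this stage and lies in $(0,1/2)$ in between. Put $\sigma=\sqrt{q(1-q)}$.

Give the special demes merger rates $1/(2q)$ and $1/(2(1-q))$. Let the migration rates from the first to the second, and from the second to the first, be

$$
(1-q)(\eta-\dot\sigma/\sigma)-\dot q\qquad\text{and}\qquad q(\eta-\dot\sigma/\sigma)+\dot q.
$$

Both are positive for large $\eta$. The choice $q\equiv1/2$ would recover $h$.

Write an upward message on these demes as $(qm+\sigma d,\ (1-q)m-\sigma d)$, and use the dual coordinates $(m_*,d_*)$ for downward messages. With $\zeta=(1-2q)/(2\sigma)$, substitution gives the following rules.

* Migration acts by $\dot m=0$ and $\dot d=-\eta d$.
* The merger map $v\mapsto\gamma\circ v\circ v$ sends $(m,d)$ to $\big(\tfrac12(m^2+d^2),\ md+\zeta d^2\big)$.
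* The split map $f\mapsto f\circ f$ sends $(m_*,d_*)$ to $\big(m_*^2+d_*^2,\ 2m_*d_*+2\zeta d_*^2\big)$.
* The terminal message $\mathbf 1$ is $(m_*,d_*)=(1,0)$.

In these coordinates, the only difference between $h$ and $h'$ is one additional term at each vertex of the last stage. That term is proportional to the product of the $d$ or $d_*$ coordinates of all three incoming messages.

Expand $w_{h'}(G)-w_h(G)$ according to the nonempty set of vertices at which the additional term is used. Removing these vertices breaks $G$ into pieces. Since $G$ has no cycles and the removed vertices have degree three, at least three pieces are attached by a single edge. Each of these sends a message computed under $h$. By Section F.1, the term vanishes unless each contains at least $J$ genomes. Thus $w_h(G)=w_{h'}(G)$ whenever $G$ has fewer than $3J$ genomes.

### F.3 The predictions differ

Measure time from the start of the last stage. On the special demes, (1) becomes

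$$
\dot m=-\tfrac14(m^2+d^2),\qquad\dot d=-\eta d-\tfrac12(md+\zeta d^2),
$$

with $\zeta=0$ under $h$. By (11), both histories have $m=O(s)$ and $d=cs^Je^{-\eta t}+O(s^{J+1})$. Use primes for the solution under $h'$. Subtracting the equations and applying Gronwall's inequality gives

$$
d'(t)-d(t)=-\tfrac12c^2s^{2J}e^{-\eta t}\int_0^t\zeta(v)e^{-\eta v}\,dv+O(s^{2J+1}),
$$

$$
m'(1)-m(1)=\tfrac14c^3s^{3J}\int_0^1e^{-2\eta t}\int_0^t\zeta(v)e^{-\eta v}\,dv\,dt+O(s^{3J+1}).
$$

The double integral is positive, so the last difference is nonzero for small $s>0$.

Fix such an $s$, and multiply all merger rates before $\tau$ by $s$ in both histories. Equal pattern weights remain equal. The new solution from $x$ is $s^{-1}$ times the old solution from $sx$. Hence $n_h(\tau;x)\ne n_{h'}(\tau;x)$. The same holds at $x_1e_1+x_2e_2$, because populations $3,\dots,P$ are isolated.

Finally, give both histories $\omega=\omega_0+\psi$. By (5), the differences between their total limits and between their shared limits are affine functions of $\psi$. The first is nonconstant because the two values of $n(\tau;x)$ differ. The kernel of the second involves six values of $n(\tau;\cdot)$. By strict monotonicity, the largest occurs only once, so its pole cannot cancel. Thus the second is also nonconstant, and some permitted $\psi$ makes both differences nonzero. The resulting histories lie in $\mathcal H_a$ for all large $a$. ∎

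## Appendix G. Proof of Proposition 6

Choose a constant $c$ such that $\varepsilon=cM^{-1/r}\ge2N/M$. On each chromosome, take independent $\mathrm{Poisson}(\varepsilon M)$ numbers of genomes from the sampled populations. Reveal their ancestral graph on $[0,\tau]$ without deme labels.

With probability tending to one, every sample has at least $N$ genomes. We can then restrict to a pilot of the original size, extend its graph beyond $\tau$, and add mutations. These operations are the same under $h$ and $h'$. It therefore suffices to treat the Poisson samples. We begin with one chromosome.

**Step 1: counting patterns.** Define a measure $\kappa$ on patterns by the following factors:

* $(\varepsilon M)^j/j!$ for $j$ labelled genomes;
* $\rho\,dt$ and a uniform breakpoint for each split;
* $e^{-\rho\ell}$ for each edge of length $\ell$;
* $dt/M$ for each merger.

Let $Y(G)$ be the number of genomes plus the number of splits. It bounds the number of lineages of $G$ at any time. For fixed $m\ge0$ and every $j\ge1$, we claim that

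$$
\int_{\{j\text{ genomes}\}}Y^m\,d\kappa\le M(C_m\varepsilon)^j. \tag{12}
$$

To see this, start from $j$ independent Yule trees, with geometric sizes $Y_i$ at time $\tau$. Every pattern arises by choosing a spanning tree on them, choosing a time and a pair of particles for each of its edges, and discarding one particle at each merger. By the weighted Cayley formula, the integral is at most

$$
\frac{(P\varepsilon M)^j}{j!}\Big(\frac\tau M\Big)^{j-1}\mathbb E\Big[\prod_iY_i\,\Big(\sum_iY_i\Big)^{j-2+m}\Big].
$$

The exponential moments of the $Y_i$ bound the expectation by $(j+m)!\,C_m^j$, which proves (12).

**Step 2: a mean field.** Define $\mu$ on all connected graphs with deme paths, including those with cycles. It uses the factors above, the migration law along the edges, and a factor $\gamma_p(t)$ for each merger in deme $p$. If $n_p(t)$ counts all lineages in deme $p$, the set of components under $h$ has law

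$$
\exp\Big(-P\varepsilon M-\frac1{2M}\int_0^\tau\sum_p\gamma_pn_p(n_p-1)\,dt\Big)\frac1{k!}\prod_{i=1}^k\mu(dG_i). \tag{13}
$$

In this appendix, let $y$ solve

$$
\dot y=yQ+\rho y-\tfrac12\gamma\circ y\circ y,\qquad y(0)=\varepsilon\sum_{p\le P}e_p. \tag{14}
$$

Then $0\le y\le C\varepsilon$. Write $n_p^G$ for the lineage counts of a component $G$, and set

$$
\bar\mu(dG)=\mathbf 1\{G\text{ has no cycle}\}\exp\Big(-\int_0^\tau\sum_p\gamma_py_pn_p^G\,dt\Big)\mu(dG).
$$

We claim that, for small $\varepsilon$,

$$
\int n_p^G(t)\,d\bar\mu=My_p(t),\qquad|\bar\mu|=P\varepsilon M-\frac M2\int_0^\tau\sum_p\gamma_py_p^2\,dt. \tag{15}
$$

Cut an edge at time $t$ in deme $p$. Let $Mb_p(t)$ be the total weight of the possible pieces attached to its lower end, and $f_p(t)$ that of the pieces attached to its upper end. Decomposing at the nearest vertex gives, with coordinatewise products,

$$
\dot b=bQ-(\rho+\gamma y)b+2\rho bf+\tfrac12\gamma b^2,\qquad b(0)=y(0),
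$$

$$
-\dot f=fQ^\top-(\rho+\gamma y)f+\rho f^2+\gamma bf,\qquad f(\tau)=\mathbf 1.
$$

Since the pieces are finite, $(b,f)$ is the minimal nonnegative solution of the corresponding integral equations. By (14), $(y,\mathbf 1)$ is also a solution, so $b\le y$ and $f\le\mathbf 1$. Subtracting and applying Gronwall's inequality gives

$$
\|y-b\|_\infty\le C\varepsilon\|\mathbf 1-f\|_\infty,\qquad\|\mathbf 1-f\|_\infty\le C\|y-b\|_\infty.
$$

Thus $(b,f)=(y,\mathbf 1)$ for small $\varepsilon$.

The first integral in (15) is $Mb_pf_p=My_p$. Similarly, the number of genomes has integral $P\varepsilon M$, and the number of mergers has integral $\frac M2\int\sum_p\gamma_py_p^2\,dt$. These two numbers differ by one on every pattern, which proves the second identity.

**Step 3: the two intensities nearly agree.** Forgetting demes sends $\bar\mu$ to a measure $\bar w(G)\,\kappa(dG)$. Define $\bar\mu'$ and $\bar w'$ in the same way from $h'$.

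Fix a pattern $G$ with $j<r$ genomes, and regard $\bar w(G)$ as a function of $\varepsilon$. Its $i$th derivative is at most $C_iY(G)^i$ in absolute value.

Iterating (14) expresses the coefficient of $\varepsilon^l$ in $y(t)$ as an integral of upward messages of trees with $l$ genomes. The integrating signed measure does not depend on the history. Inserting $\gamma_p(t)$ times such a message on an edge of $G$ is the same as grafting that tree onto $G$ by a merger.

Expanding the exponential in $\bar\mu$ therefore expresses the coefficient of $\varepsilon^i$ in $\bar w(G)$ as a history-independent integral of weights of patterns with $j+i$ genomes. By hypothesis, the coefficients for $h$ and $h'$ agree when $i<r-j$. Taylor's theorem gives

$$
|\bar w(G)-\bar w'(G)|\le C\{\varepsilon Y(G)\}^{r-j}.
$$

For $j\ge r$, both weights are at most $C^j$. Summing with (12), we obtain

$$
\int|\bar w-\bar w'|\,d\kappa\le CM\varepsilon^r\le C. \tag{16}
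$$

**Step 4: a common reference law.** Let $\nu=\{\min(\bar w,\bar w')/\bar w\}\,\bar\mu$, and let $\mathbb Q$ be the law of a Poisson process with intensity $\nu$. By (16), $|\bar\mu|-|\nu|\le C$.

Let $\mathbb P$ be the law (13). Completing the square and using (15) gives

$$
\log\frac{d\mathbb Q}{d\mathbb P}=|\bar\mu|-|\nu|+\sum_i\log\frac{d\nu}{d\bar\mu}(G_i)+\frac1{2M}\int_0^\tau\sum_p\gamma_p\{(n_p-My_p)^2-n_p\}\,dt.
$$

The sum of logarithms is nonpositive. Under $\mathbb Q$, the variance of $n_p(t)$ is at most $\int Y^2d\bar\mu\le CM\varepsilon$, by (12). By (15) and the Cauchy–Schwarz inequality,

$$
\big(\mathbb E_{\mathbb Q}n_p(t)-My_p(t)\big)^2\le(|\bar\mu|-|\nu|)\int Y^2d\bar\mu\le CM\varepsilon.
$$

Hence $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C$. The same construction applies to $h'$. After demes are forgotten, both reference laws are the Poisson process with intensity $\min(\bar w,\bar w')\kappa$.

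Now take the product over the $L$ chromosomes. By data processing, there is one law $\mathbb Q_0$ on the observed graphs whose divergence from each of the observed laws $\mathbb P_h$ and $\mathbb P_{h'}$ is at most $C$. For any event $\mathcal A$, data processing also gives

$$
\mathbb Q_0(\mathcal A)\log\frac1{\mathbb P_h(\mathcal A)}\le C+\log2,
$$

and likewise for $h'$. One of $\mathcal A$ and $\mathcal A^c$ has $\mathbb Q_0$-probability at least $1/2$. Therefore

$$
\mathbb P_h(\mathcal A)+\mathbb P_{h'}(\mathcal A^c)\ge\tfrac14e^{-2C},
$$

which proves the proposition. ∎
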